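# The Efficiency Bound for the Expected Conditional Covariance under Proportional Asymptotics with an Unknown Error Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the expected conditional covariance (ECC) of two responses that follow linear models in a Gaussian covariate of dimension $p$, where $p/n\to c\in(0,\infty)$. McGrath, Mukherjee, Mukherjee and Wang computed the limiting variances of six debiased ridge estimators of the ECC under Gaussian errors. They left open how small the variance of an estimator can be. We answer this question for every $c$ in the semiparametric model in which the joint law of the errors is unknown. For nondegenerate signals and smooth log-concave error densities, we give the local asymptotic minimax risk explicitly, in terms of a $2\times2$ fixed-point equation. A debiased M-estimator with a data-driven loss and penalty is asymptotically normal and attains this bound, and its tuning is also optimal for prediction. Under Gaussian errors, all six ridge estimators miss the bound by an explicit margin, however they are tuned. Under independent non-Gaussian errors, the bound is missed by the whole class of bilinear estimators to which they belong.

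## 1 Introduction

Double machine learning gives efficient estimators of many functionals, provided that two nuisance regressions can be estimated accurately [2]. A basic example is the ECC, $\mathbb E[\mathrm{cov}(A,Y\mid X)]$, which underlies tests of conditional independence [3]. When the dimension of $X$ is proportional to the sample size and no sparsity is available, the regressions cannot be estimated consistently. The classical efficiency theory then no longer describes what is achievable.

McGrath et al. [1] studied the ECC in this regime under linear models with Gaussian errors. They debiased three ridge-based estimators under two sample splitting schemes and proved $\sqrt n$-consistency. Their Theorem 4 gives the six limiting variances for Gaussian covariates. They found that the penalty minimizing the variance can differ from the one minimizing prediction error, and they named the minimum achievable variance as an open problem.

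In the linear model the ECC is a noise covariance, for which other estimators are known. These include moment estimators [4, 5] and, for one response, the Gaussian random-effects likelihood [6]. Celentano and Montanari [7] and Tan, Romon and Bellec [8] correct the residuals of penalized least squares, and the latter prove an $n^{-1/2}$ rate. Bellec [9] and Bellec and Shen [10] develop corrections for general convex losses. Our estimator is a two-response version of these corrections.

The loss that we use is a matrix version of the prediction-optimal losses in [11, 12, 13]. In particular, Advani and Ganguli [12] derived heuristically that such a loss reproduces the posterior mean. Our lower bound uses the leave-one-out, or cavity, method for log-concave posteriors, as in [14, 15]. Recent related work treats the Fisher information for the parameters of a prior [16] and central limit theorems for linear functionals of M-estimators [17]. To our knowledge, none of these papers gives an efficiency bound for the ECC.

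### 1.1 Our Contributions

- We construct a family of debiased estimators that need no sample splitting. Each is $\sqrt n$-consistent and asymptotically normal for every error law with four moments (Theorem 1).
- For smooth log-concave errors, we compute the limiting variance $V^*$ at the prediction-optimal tuning. We attain it without knowing the error density, and obtain confidence intervals (Theorem 2).
- We prove that $V^*$ is the local asymptotic minimax risk over all estimators, including when $p>n$ (Theorem 3).
- We show that $V^*$ is strictly below the optimally tuned variances of [1] in the model of that paper. We also show that non-Gaussian errors carry information that bilinear estimators cannot use (Theorem 4).

## 2 Problem Setup

We observe $n$ independent triples $(X_i,A_i,Y_i)$. Here $n$ is the total sample size, whereas in [1] it is the size of one fold. Write $W_i=(A_i,Y_i)^\top$, $e_i=(\epsilon_i,\mu_i)^\top$ and $B_0=(\alpha_0,\beta_0)\in\mathbb R^{p\times2}$. The model and the target are
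$$W_i=B_0^\top X_i+e_i,\qquad \theta_0=\mathbb E[\mathrm{cov}(A,Y\mid X)]=\mathrm{cov}(\epsilon,\mu).$$

**Assumption 1.** We have $p/n\to c\in(0,\infty)$, $X_i\sim\mathcal N(0,I_p)$ and $B_0^\top B_0\to G$. The errors are independent of the covariates. Their law $F_n$ converges in the Wasserstein distance $\mathcal W_4$ to a centred law $F$ with finite fourth moments.

Letting the error law vary with $n$ makes our limit theorems locally uniform. We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm, and $\mathbf X$ for the $n\times p$ design matrix. Put
$$C=\tfrac12\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad q(P,Q)=\operatorname{tr}(CPCQ),$$
so that $e^\top Ce=\epsilon\mu$.

### 2.1 Estimation Strategy

Fix a constant $L$. A *tuning* is a pair $(\ell,\Lambda)$, where $\ell\in C^2(\mathbb R^2)$ satisfies $0\prec\nabla^2\ell\preceq LI$ and $\Lambda\succ0$ is a $2\times2$ matrix. A sequence of tunings converges if $\Lambda_n$ converges and $\nabla\ell_n,\nabla^2\ell_n$ converge locally uniformly. We fit the two regressions jointly:
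$$\hat B=\arg\min_{B}\Big\{\frac1n\sum_{i=1}^n\ell(W_i-B^\top X_i)+\frac12\operatorname{tr}(B\Lambda B^\top)\Big\}.\tag{1}$$
The choice $\ell(r)=|r|^2/2$ with diagonal $\Lambda$ gives two ridge regressions.

### 2.2 Error Distributions and Optimal Tuning

A centred density $f=e^{-\rho}$ on $\mathbb R^2$ is *regular* if $\rho$ is smooth, $0\prec\nabla^2\rho\preceq LI$, and each higher derivative of $\rho$ is bounded. For large enough $L$, examples are nondegenerate Gaussian laws, invertible linear images of two independent logistic variables, and $f\propto\exp(-\sqrt{1+|e|^2})$.

For a function $\varphi$ and a matrix $M\succeq0$, let $\varphi_M$ be the convolution of $\varphi$ with $\mathcal N(0,M)$. Let $\psi_M=-\nabla\log f_M$ and $J(M)=\int\psi_M\psi_M^\top f_M$. For regular $f$ and $G\succ0$, the equation
$$M^{-1}=G^{-1}+J(M)/c\tag{2}$$
has a unique positive definite solution (Lemma 4). From now on $M$ denotes this solution, and
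$$\psi=\psi_M,\qquad J=J(M),\qquad K=J^{-1},\qquad z=e+\mathcal N(0,M),$$
where $e\sim f$ is independent of the Gaussian term. The *optimal tuning* for $(f,G,c)$ is defined by
$$\nabla\ell^*\big(x-M\psi(x)\big)=\psi(x)\quad(x\in\mathbb R^2),\qquad \Lambda^*=cG^{-1}.\tag{3}$$
Lemma 4 shows that this is a tuning.

## 3 Main Results

### 3.1 Bias Correction

Let $r_i=W_i-\hat B^\top X_i$, $\psi_i=\nabla\ell(r_i)$ and $D_i=\nabla^2\ell(r_i)$. Define
$$\mathsf A=\Big(\frac1n\sum_iX_iX_i^\top\otimes D_i+I_p\otimes\Lambda\Big)^{-1},\qquad S_i=I_2-\frac1n(X_i^\top\otimes I_2)\mathsf A(X_i\otimes I_2)D_i.$$
With $\mathsf A_{jj}$ the $2\times2$ diagonal blocks of $\mathsf A$, put
$$\hat\kappa=\frac1n\sum_{j=1}^p\mathsf A_{jj},\qquad \hat\omega=\frac1n\sum_iS_i,\qquad \hat\nu=\frac1n\sum_iD_iS_i,\qquad \hat J=\frac1n\sum_i\psi_i\psi_i^\top.$$
The vectors $\hat z_i=r_i+\hat\kappa\psi_i$ play the role of out-of-sample residuals. We estimate the prediction error matrix $(\hat B-B_0)^\top(\hat B-B_0)$ by
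$$\hat M=\hat\kappa\hat J\hat\nu^{-1}+\hat\nu^{-1}(\Lambda\hat B^\top\hat B-\hat J\hat\kappa)\Lambda\hat\nu^{-1}.$$
Our estimator averages the products of residuals and subtracts the estimated bias:
$$\hat\theta=\frac1n\sum_i\hat z_i^\top C\hat z_i-\operatorname{tr}\big\{C(\hat\omega+\hat\kappa\hat\nu)\hat M\big\}-\bar A\,\bar Y,\tag{4}$$
where $\bar A$ and $\bar Y$ are sample means.

**Theorem 1.** *Suppose that Assumption 1 holds and that $(\ell_n,\Lambda_n)$ converges to a tuning. There is a bounded deterministic sequence $\sigma_n^2$ such that the bounded Lipschitz distance between the law of $\sqrt n(\hat\theta-\theta_0)$ and $\mathcal N(0,\sigma_n^2)$ tends to zero.*

This result needs neither a density for the errors nor any relation between their law and the loss.

### 3.2 Limiting Variance

Define
$$\boxed{V^*(f,G,c)=\operatorname{var}(z^\top Cz)+2c\,q(K,K)-4\,q(K,M).}\tag{5}$$
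If $\Omega=\mathrm{cov}(e)$, the first term equals $\operatorname{var}(\epsilon\mu)+4q(\Omega,M)+2q(M,M)$.

To tune from the data, reserve the first $n_0=\lfloor n^{3/4}\rfloor$ observations and set
$$\hat G=\frac1{n_0(n_0-1)}\sum_{i\ne j\le n_0}(X_i^\top X_j)W_iW_j^\top.$$
Replace $\hat G$ by $I$ if it is not positive definite. From a countable weakly dense set of regular densities, choose $\hat f$ to minimize, within $1/n$, the bounded Lipschitz distance between $\hat f_{\hat G}$ and the empirical law of $W_1,\dots,W_{n_0}$. Let $\hat\theta^{\rm ad}$ be (4), computed on the remaining observations with the optimal tuning for $(\hat f,\hat G,p/n)$.

**Theorem 2.** *Suppose that Assumption 1 holds, that $F$ has a regular density $f$, and that $G\succ0$.*

*(a) If $(\ell_n,\Lambda_n)$ converges to a tuning, then $(\hat B-B_0)^\top(\hat B-B_0)\succeq M-o_p(1)I$.*

*(b) If the limit is $(\ell^*,\Lambda^*)$, then $(\hat B-B_0)^\top(\hat B-B_0)\to M$ in probability and $\sqrt n(\hat\theta-\theta_0)\Rightarrow\mathcal N(0,V^*)$.*

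*(c) We have $\sqrt n(\hat\theta^{\rm ad}-\theta_0)\Rightarrow\mathcal N(0,V^*)$, and $\hat V=V^*(\hat f,\hat G,p/n)\to V^*$ in probability.*

The usual Wald intervals, with standard error $(\hat V/n)^{1/2}$, are therefore asymptotically valid.

### 3.3 Efficiency Bound

Let $\mathcal U_n(\eta)$ be the set of pairs $(B_0,F')$ with $|B_0^\top B_0-G|\le\eta$ and $\mathcal W_4(F',f)\le\eta$.

**Theorem 3.** *Let $X_i\sim\mathcal N(0,I_p)$ and $p/n\to c\in(0,\infty)$. For every regular $f$ and every $G\succ0$,*
$$\lim_{\zeta\to\infty}\lim_{\eta\downarrow0}\liminf_{n\to\infty}\ \inf_{\tilde\theta}\ \sup_{(B_0,F')\in\mathcal U_n(\eta)}\mathbb E_{B_0,F'}\min\{n(\tilde\theta-\theta_0)^2,\zeta\}=V^*(f,G,c),$$
*where the infimum is over all estimators. The estimator $\hat\theta^{\rm ad}$ attains this value, also with $\limsup$ in place of $\liminf$.*

The lower bound holds a fortiori for untruncated squared error. Theorems 2 and 3 show that one tuning is optimal for both prediction and inference. The conflict between these goals found in [1] thus disappears once the estimator is chosen appropriately.

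### 3.4 Comparison with Debiased Ridge Estimators

Let $\mathbf a,\mathbf y\in\mathbb R^n$ collect the responses. Call $\tilde\theta=\mathbf a^\top Q(\mathbf X)\mathbf y$ a *bilinear estimator* if the following conditions hold:

- $Q$ has finite moments, and $Q(\mathbf XO)=Q(\mathbf X)$ for all orthogonal $O$.
- $\mathbb E\operatorname{tr}Q\to1$ and $p^{-1}\mathbb E\operatorname{tr}(\mathbf X^\top Q\mathbf X)\to0$. This says that $\tilde\theta$ is asymptotically unbiased.
- Under Gaussian errors, $n\operatorname{var}(\tilde\theta)$ is bounded whenever $|B_0|$ is.

For $k\ge2$, call it *$k$-split* if there is a fixed set $\mathcal D$ of $n/k$ indices with $Q_{ij}=0$ for distinct $i,j\in\mathcal D$.

The six estimators of [1] are 2-split or 3-split bilinear estimators, with $\mathcal D$ the evaluation fold. (For the two-split Newey–Robins estimator, we use the correction as written in the proof of their Theorem 2.) Their cross-fitted averages are also bilinear.

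Let $M_\Omega$ solve (2) for the error law $\mathcal N(0,\Omega)$, let $K_\Omega=\Omega+M_\Omega$, and put
$$V^{\rm lin}=\operatorname{var}(\epsilon\mu)+2c\,q(K_\Omega,K_\Omega)-2\,q(M_\Omega,M_\Omega),\qquad\gamma=\Omega_{11}\Omega_{22}+\Omega_{12}^2.$$

**Theorem 4.** *Suppose that Assumption 1 holds with $G\succ0$ and a fixed regular error density $f$ with covariance $\Omega$.*

*(a) $V^*\le V^{\rm lin}$, with equality if and only if $f$ is Gaussian.*

*(b) If $\operatorname{var}(\epsilon\mu)\ge\gamma$, every bilinear estimator satisfies $\liminf n\operatorname{var}(\tilde\theta)\ge V^{\rm lin}$, and every $k$-split one satisfies*
$$\liminf_{n\to\infty}n\operatorname{var}(\tilde\theta)\ge V^{\rm lin}+\frac{c\gamma}{k^2-1}.$$

The condition in (b) holds for Gaussian errors. In the model of [1], therefore, the two-split estimators exceed $V^*$ by at least $c(1+\theta_0^2)/3$ and the three-split estimators by at least $c(1+\theta_0^2)/8$, for all penalties. The condition also holds when $A$ and $Y$ are conditionally independent given $X$. In that case no bilinear estimator attains $V^*$ unless the errors are Gaussian.

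## 4 Conclusion

We have determined the semiparametric efficiency bound for the ECC under proportional asymptotics and attained it adaptively. The bound depends on the error law through its Fisher information after Gaussian smoothing, as well as through its moments.

As in Theorem 4 of [1], the covariates are Gaussian with known covariance. The efficiency statements require $G\succ0$ and a regular density at the centre of the neighbourhood, and the adaptive estimator uses the constant $L$. The bound treats the whole error law as unknown, including its mean and variances. It may be smaller in submodels that fix some of these. Efficiency beyond log-concave errors remains open.

## A Proof of Theorem 1

Let $\mathbf E,\mathbf R,\Psi\in\mathbb R^{n\times2}$ have rows $e_i,r_i,\psi_i$. Put $H=B_0-\hat B$ and $\mathbf Z=\mathbf X/\sqrt n$. We view linear maps between spaces of two-column matrices as arrays of $2\times2$ blocks. The matrix $\mathbf Z$ acts by left multiplication, a $2\times2$ matrix acts on every row, and $\mathsf D=\mathrm{diag}(D_i)$. Let $\tau$ be $1/n$ times the sum of the diagonal blocks. We suppress the index $n$ on the tuning.

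For a large constant $C_0$, the event $\mathcal G=\{\|\mathbf Z\|\le C_0,\ |\mathbf E|\le C_0\sqrt n\}$ has probability tending to one. On $\mathcal G$, strong convexity of (1) gives $|\hat B|=O(1)$ and $|\mathbf R|+|\Psi|=O(\sqrt n)$. The eigenvalues of $\hat\kappa$ are bounded above and away from zero. The same holds for $\hat\nu$, because
$$\hat\nu=\tau\big(\mathsf D^{1/2}(I+\mathsf D^{1/2}\mathbf Z\Lambda^{-1}\mathbf Z^\top\mathsf D^{1/2})^{-1}\mathsf D^{1/2}\big)$$
and half of the $r_i$ lie in a fixed ball.

### A.1 Linear Expansion

We have $\mathbf R=\mathbf E+\mathbf XH$ and $\mathbf X^\top\Psi/n=\hat B\Lambda$. Differentiating in $\mathbf X$ in a direction $\Delta$, with $\mathbf E$ fixed, gives
$$\binom{d\mathbf R/\sqrt n}{d\hat B}=\mathsf G\,\pi(\Delta),\qquad \pi(\Delta)=\binom{\Delta H/\sqrt n}{\Delta^\top\Psi/n},\qquad \mathsf G=\begin{pmatrix}I&\mathbf Z\\-\mathbf Z^\top\mathsf D&\Lambda\end{pmatrix}^{-1}.\tag{6}$$
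Here $\tau(\mathsf G^{22})=\hat\kappa$, $\tau(\mathsf G^{11})=\hat\omega$ and $\tau(\mathsf D\mathsf G^{11})=\hat\nu$. On $\mathcal G$ we have $\|\mathsf G\|=O(1)$ and $\|\pi\|=O(n^{-1/2})$.

For an $n\times p$ field $\Phi$, write $\delta(\Phi)=\sum_{ij}(X_{ij}-\partial_{X_{ij}})\Phi_{ij}$. For $U\in\{\mathbf E,\mathbf R,\Psi\}$ and $V\in\{H,\hat B\}$, with rows $u_i$ and $v_j$, put
$$\mathcal R(U,V)=\frac1n\sum_{ij}(X_{ij}-\partial_{X_{ij}})(u_iv_j^\top).$$
For a constant matrix $\Gamma$ we have $\operatorname{tr}(\Gamma^\top\mathcal R(U,V))=\delta(U\Gamma V^\top)/n$.

By (6), the field $U\Gamma V^\top/\sqrt n$ is bounded on $\mathcal G$, and its Jacobian has operator norm $O(n^{-1/2})$ and rank $O(n)$. Multiply it by a Lipschitz function of $\|\mathbf Z\|$ that equals one on $[0,C_0]$ and zero beyond $C_0+1$. These bounds then hold for all $\mathbf X$. Lemma 5, applied conditionally on $\mathbf E$, gives $\mathcal R(U,V)=O_p(n^{-1/2})$.

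When $\Delta$ is the $(i,j)$ matrix unit, the first component of $\pi(\Delta)$ is supported on row $i$ and the second on row $j$. In the sum defining $\mathcal R$, the blocks $\mathsf G^{11}$ and $\mathsf G^{22}$ therefore produce traces. The blocks $\mathsf G^{12}$ and $\mathsf G^{21}$ produce bilinear forms of size $O(n^{-3/2}|\Psi||V|)$ and $O(n^{-3/2}|U||H|)$. With $m=H^\top H$, we obtain the following identities on $\mathcal G$, up to errors $O(1/n)$:
$$\begin{aligned}
\mathcal R(\mathbf R,H)&=\mathbf R^\top(\mathbf R-\mathbf E)/n-\hat\omega m+\mathbf R^\top\Psi\hat\kappa/n,\\
\mathcal R(\mathbf E,H)&=\mathbf E^\top(\mathbf R-\mathbf E)/n+\mathbf E^\top\Psi\hat\kappa/n,\\
\mathcal R(\Psi,H)&=\Lambda\hat B^\top H-\hat\nu m+\hat J\hat\kappa,\\
\mathcal R(\Psi,\hat B)&=\Lambda\hat B^\top\hat B-\hat\nu H^\top\hat B-\hat J\hat\kappa.
\end{aligned}$$
Also $\Lambda\hat B^\top H=\Psi^\top(\mathbf R-\mathbf E)/n$. Combining the first three identities, and then the last two, gives, again up to $O(1/n)$,
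$$\begin{aligned}
\frac1n\sum_i(\hat z_i\hat z_i^\top-e_ie_i^\top)-(\hat\omega+\hat\kappa\hat\nu)m&=\mathcal R(\mathbf R,H)+\mathcal R(\mathbf E,H)^\top+\hat\kappa\mathcal R(\Psi,H),\\
\hat M-m&=\hat\nu^{-1}\mathcal R(\Psi,\hat B)\Lambda\hat\nu^{-1}+\mathcal R(\Psi,H)^\top\hat\nu^{-1}.
\end{aligned}\tag{7}$$

### A.2 Limits along Subsequences

A *summary* is an entry of the Gram matrix of $(H,\hat B)$ or of $(\mathbf E,\mathbf R,\Psi)/\sqrt n$, or an average $n^{-1}\sum_i\varphi(r_i)$ with $\varphi$ bounded and Lipschitz. By strong convexity, each summary is $O(1)$-Lipschitz in $(\mathbf Z,\mathbf E/\sqrt n,B_0)$ on $\mathcal G$, for bounded $B_0$.

The constraint on $\mathbf Z$ is convex. Gaussian concentration therefore puts each summary within $o_p(1)$ of its conditional mean given $\mathbf E$ and $\mathcal G$. This mean is Lipschitz in $\mathbf E/\sqrt n$ and invariant under row permutations. Two independent copies of $\mathbf E$ can be matched by a permutation to within $o_p(\sqrt n)$, since both empirical laws converge to $F$ in $\mathcal W_2$. Hence each summary is within $o_p(1)$ of a bounded deterministic sequence.

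From any subsequence we can thus extract a further one along which the Gram matrices converge in probability to constants, and the empirical law of the $r_i$ converges in probability to the law of some vector $r$. We work along it, and put $D=\nabla^2\ell(r)$ for the limiting loss.

Lemma 6 gives $(\Lambda+\hat\nu)\hat\kappa=cI+o_p(1)$ and, uniformly over bounded block-diagonal $\mathsf T$,
$$\tau(\mathsf T\mathsf G^{11})=\frac1n\sum_iT_i(I+\hat\kappa D_i)^{-1}+o_p(1).$$
Lemma 3 applies to the map $\kappa\mapsto\mathbb E(D^{-1}+\kappa)^{-1}$. By compactness, $\hat\kappa\to\kappa$, $\hat\nu\to\nu$ and $\hat\omega+\hat\kappa\hat\nu\to I$ in probability, where $\kappa$ is the unique solution of
$$c\kappa^{-1}=\Lambda+\nu,\qquad \nu=\mathbb E\Gamma,\qquad \Gamma=DS,\qquad S=(I+\kappa D)^{-1}.\tag{8}$$

### A.3 Asymptotic Normality

The error means tend to zero, so $\bar A\bar Y=\mathbb E\epsilon\,\mathbb E\mu+o_p(n^{-1/2})$. By (7),
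$$\sqrt n(\hat\theta-\theta_0)=\frac1{\sqrt n}\sum_i(\epsilon_i\mu_i-\mathbb E\epsilon\mu)+\frac{\delta(\Phi)}{\sqrt n}+o_p(1),\tag{9}$$
where
$$\Phi=U_1H^\top+U_2\hat B^\top,\qquad U_1=\{\mathbf R+\mathbf E+\Psi(\kappa-\nu^{-1})\}C,\qquad U_2=-\Psi\nu^{-1}C\nu^{-1}\Lambda.$$
The quantity $|\Phi|^2/n$ converges by A.2. To apply Lemma 5 we also need the limit of $\operatorname{tr}\{(\nabla\Phi)^2\}/n$.

The Jacobian $\nabla\Phi$ factors through $\pi$. By cyclicity of the trace, we may replace it by the map taking $\pi(\Delta)$ to $\pi(d\Phi)$. In the first component of $\pi(d\Phi)$, the terms containing $dH$ or $d\hat B$ have bounded rank and norm. The same holds in the second component for the terms containing $dU_1$ or $dU_2$. Dropping these terms changes the trace of the square by $O(1)$. The remaining map is $\mathrm{diag}(\mathsf N,-\Xi)\,\mathsf G$, where $\mathsf N=\mathrm{diag}(N_i)$ and
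$$N_i=H^\top HC\{I+(\kappa-\nu^{-1})D_i\}-H^\top\hat B\Lambda\nu^{-1}C\nu^{-1}D_i,\qquad \Xi=\Psi^\top(U_1-U_2)/n.\tag{10}$$
With $\mathsf G(t)$ as in Lemma 6, the trace of its square is $-\operatorname{tr}\{\mathrm{diag}(\mathsf N,-\Xi)\mathsf G'(0)\}$.

Write $N$ for the limit of $N_i$ as a function of $D$, and keep the symbol $\Xi$ for its limit. With $\tilde S_i=(I+\kappa D_i)^{-1}$, the differentiated identities of Lemma 6 read
$$\tau\big(\mathsf T(\mathsf G^{11})'(0)\big)=-\frac1n\sum_iT_i\tilde S_i\{N_i+\kappa'(0)D_i\}\tilde S_i+o_p(1),\qquad c\kappa^{-1}\kappa'(0)\kappa^{-1}=\Xi-\nu'(0)+o_p(1).$$
Taking $\mathsf T=\mathsf D$ shows that $\kappa'(0)$ converges to the solution $\dot\kappa$ of
$$c\kappa^{-1}\dot\kappa\kappa^{-1}=\Xi+\mathbb E[\Gamma(NS+\dot\kappa\Gamma)].\tag{11}$$
This linear equation is nonsingular. Indeed, $\tilde\Gamma=\kappa^{1/2}\Gamma\kappa^{1/2}$ satisfies $0\preceq\tilde\Gamma\preceq I$, and $\mathbb E\tilde\Gamma\prec cI$ by (8). Cauchy–Schwarz then gives $\|\mathbb E\tilde\Gamma Q\tilde\Gamma\|\le\|\mathbb E\tilde\Gamma^2\|\|Q\|<c\|Q\|$ for every $Q\ne0$. Taking $\mathsf T=\mathsf N$, we conclude that
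$$\frac1n\operatorname{tr}\{(\nabla\Phi)^2\}\to\mathbb E\operatorname{tr}\{NS(NS+\dot\kappa\Gamma)\}+\operatorname{tr}(\Xi\dot\kappa)\quad\text{in probability}.\tag{12}$$

Let $v$ be the sum of this limit and the limit of $|\Phi|^2/n$. By Lemma 5, with the cutoff of A.1, the conditional law of $\delta(\Phi)/\sqrt n$ given $\mathbf E$ converges in probability to $\mathcal N(0,v)$. The first term of (9) depends only on $\mathbf E$, and it satisfies Lindeberg's condition by Assumption 1. Thus (9) converges in law to $\mathcal N(0,\operatorname{var}_F(\epsilon\mu)+v)$.

These subsequential variances have a common bound. Choosing $\sigma_n^2$ to minimize the bounded Lipschitz distance below that bound proves the theorem. $\square$

## B Proof of Theorem 2

### B.1 A Gaussian Prior

Let the errors have density $f$, and let the coefficient matrix $B$ have independent $\mathcal N(0,G/p)$ rows. Put $P=G^{-1}$. We write $\langle\cdot\rangle$, $\mathrm{Var}$ and $\mathrm{Cov}$ for posterior moments, within which $e_i=W_i-B^\top X_i$. Outside posterior moments, $B$ and $e_i$ denote the true values, which form a posterior draw given the data. Define
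$$\bar B=\langle B\rangle,\qquad \tilde B=B-\bar B,\qquad M_n=\langle\tilde B^\top\tilde B\rangle,\qquad \Gamma_i=\mathrm{Cov}(\nabla\rho(e_i),e_i).$$
A prime marks the same objects computed without observation $n$.

The negative log posterior has Hessian at least $pI/\|G\|$. It therefore satisfies the moment form of the Poincaré inequality [18]:
$$\|\varphi-\langle\varphi\rangle\|_{L^k}\lesssim_kp^{-1/2}\|\nabla\varphi\|_{L^k},\qquad k\ge2.$$
Let $V\in\mathbb R^{p\times2}$, $N\in\mathbb R^{p\times p}$ and $\xi\in\mathbb R^2$ be fixed given the data. With deterministic constants, it follows that
$$\begin{gathered}\|\tilde B\|_{L^k}\lesssim1,\qquad \|V^\top\tilde B\|_{L^k}\lesssim|V|p^{-1/2},\qquad \|\tilde B^\top\tilde B-M_n\|_{L^k}\lesssim p^{-1/2},\\ \mathrm{Var}(\xi^\top\tilde B^\top N\tilde B\xi)\lesssim|\xi|^4|N|^2p^{-2}.\end{gathered}\tag{13}$$
Integration by parts in $B$, against $1$, $\tilde B$ and $B$, gives three exact identities:
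$$p\bar BP=\sum_iX_i\langle\nabla\rho(e_i)\rangle^\top,\tag{14}$$
$$pPM_n+\sum_i\Gamma_i=pI,\tag{15}$$
$$pP\langle B^\top B\rangle-pI=\sum_i\langle\nabla\rho(e_i)X_i^\top B\rangle.\tag{16}$$

**Lemma 1.** *Fix the data. Let $x\sim\mathcal N(0,I_p)$, let $U$ be a real function of $B$, and let $\varphi$ be a Schwartz function. Put $Q=\tilde B^\top\tilde B-M_n$. The $L^2(x)$ norm of*
$$\sup_w\Big|\langle U\varphi(w-\tilde B^\top x)\rangle-\langle U\rangle\varphi_{M_n}(w)+x^\top\langle U\tilde B\rangle\nabla\varphi_{M_n}(w)-\tfrac12\operatorname{tr}\{\langle UQ\rangle\nabla^2\varphi_{M_n}(w)\}\Big|$$
*is at most $C_\varphi\{p^{-3/4}\langle U^2\rangle^{1/2}+p^{-1/2}|\langle U\rangle|\}$. In particular, if $\langle U^2\rangle=O_p(1)$, then uniformly in $w$,*
$$\langle U\varphi(w-\tilde B^\top x)\rangle=\langle U\rangle\varphi_{M_n}(w)+o_p(1).\tag{17}$$

*Proof.* By Fourier inversion it suffices to treat $\varphi(w)=e^{i\xi^\top w}$, with a constant polynomial in $|\xi|$. All constants below are of this kind. Normalize $\langle U^2\rangle=1$ and put $v=\tilde B\xi$. Write
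$$e^{-iv^\top x}=e^{-|v|^2/2}(1-iv^\top x)+R_v(x).$$
For two values $v_1,v_2$, with $a=v_1^\top v_2$,
$$\mathbb E_xR_{v_1}\overline{R_{v_2}}=e^{-(|v_1|^2+|v_2|^2)/2}(e^a-1-a)=\tfrac12e^{-(|v_1|^2+|v_2|^2)/2}a^2+O(|a|^3).$$
For independent posterior draws, (13) gives $\langle a^6\rangle\lesssim p^{-3}$. With $U_0=Ue^{-|v|^2/2}$, Cauchy–Schwarz yields
$$\mathbb E_x|\langle UR_v\rangle|^2\lesssim|\langle U_0vv^\top\rangle|^2+p^{-3/2}.$$
By (13), $|\langle vv^\top\rangle|\lesssim p^{-1/2}$ and $|\langle U_0\rangle|\lesssim|\langle U\rangle|+p^{-1/2}$. Test against matrices of unit Frobenius norm and use the last bound in (13). This gives $|\langle U_0vv^\top\rangle|\lesssim p^{-1/2}|\langle U\rangle|+p^{-1}$.

Finally, put $\sigma^2=\xi^\top M_n\xi$. Taylor's formula and (13) give
$$\langle U_0\rangle=e^{-\sigma^2/2}\{\langle U\rangle-\tfrac12\xi^\top\langle UQ\rangle\xi\}+O(p^{-1}),\qquad |\langle U_0v\rangle-e^{-\sigma^2/2}\langle Uv\rangle|\lesssim p^{-1}.$$
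This proves the expansion. Equation (17) follows because $|\langle U\tilde B\rangle|+|\langle UQ\rangle|\lesssim p^{-1/2}$. $\square$

**Lemma 2.** *We have $|\bar B-\bar B'|=O_p(n^{-1/2})$, and $M_n$ and $M_n'$ converge to $M$ in probability. Moreover,*
$$(e_n,\langle e_n\rangle,\langle\nabla\rho(e_n)\rangle)\Rightarrow(e,\ z-M\psi(z),\ \psi(z)).$$

*Proof.* Put $z_n=W_n-\bar B'^\top X_n$. The full posterior is the primed posterior reweighted by the bounded function $f(z_n-\tilde B'^\top X_n)$. By (17), the normalizing constant is $f_{M_n'}(z_n)+o_p(1)$, which is bounded away from zero in probability. So the density of the full posterior relative to the primed one has supremum $O_p(1)$. Then (13) gives $|\bar B-\bar B'|+|M_n-M_n'|=O_p(n^{-1/2})$.

Apply (17) to the entries of $f(e)$, $f(e)e$, $\nabla f(e)$ and $\nabla f(e)e^\top$. Gaussian integration by parts shows that, up to $o_p(1)$,
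$$\langle e_n\rangle=z_n-M_n'\psi_{M_n'}(z_n),\qquad \langle\nabla\rho(e_n)\rangle=\psi_{M_n'}(z_n),\qquad \Gamma_n=\nabla\psi_{M_n'}(z_n)M_n'.\tag{18}$$
Now $z_n=e_n+\tilde B'^\top X_n$, and $\tilde B'^\top\tilde B'=M_n'+o_p(1)$. In any subsequential weak limit $(M_\infty,z_\infty)$ of $(M_n',z_n)$, the conditional density of $z_\infty$ is therefore $f_{M_\infty}$.

Multiply (15) by a bounded continuous function of $M_n$ and take expectations. The $\Gamma_i$ are exchangeable, and bounded in $L^2$ by Jensen's inequality. Passing to the limit gives $\{cP+J(M_\infty)\}M_\infty=cI$ almost surely. Thus $M_\infty$ is invertible and solves (2), so $M_\infty=M$. The last claim follows from (18). $\square$

### B.2 Identification of the Limits

By rotation invariance, the law of the summaries in A.2 depends on the coefficients only through their Gram matrix. Under the prior, $B^\top B\to G$. After a rotation, we can couple the two models so that $|B-B_0|=o_p(1)$ and the error matrices differ by $o_p(\sqrt n)$. The summaries are Lipschitz, so they have the same limits in both models. We compute these under the prior.

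Since $\bar B-\hat B$ is a function of the data, (13) and Lemma 2 give
$$(B-\hat B)^\top(B-\hat B)=M+(\bar B-\hat B)^\top(\bar B-\hat B)+o_p(1).$$
This proves (a).

Now let the tuning converge to (3). Lemma 2 and bounded fourth moments give
$$\mathbb E|\langle\nabla\rho(e_n)\rangle-\nabla\ell_n(\langle e_n\rangle)|^2\to0.$$
By exchangeability and (14), the gradient of (1) at $\bar B$ is $o_p(1)$. Strong convexity then gives $|\hat B-\bar B|=o_p(1)$. Hence
$$H^\top H\to M,\qquad H^\top\hat B\to0,\qquad \hat B^\top\hat B\to G-M.$$
The remaining summaries change by $o_p(1)$ if $r_i$ is replaced by $\langle e_i\rangle$. The resulting averages are uniformly integrable, so their constant limits are the limits of their expectations. By Lemma 2, they are obtained by substituting $(e,z-M\psi(z),\psi(z))$ for $(e_i,r_i,\psi_i)$ and taking expectations.

Differentiating (3) gives $D(I+MD)^{-1}=\nabla\psi(z)$. By (2), the solution of (8) is therefore $\kappa=M$, with $\Gamma=\nabla\psi(z)$ and $\nu=J$.

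### B.3 Evaluation of the Variance

Integration by parts gives $\mathbb E\psi(z)z^\top=I$ and $\mathbb E\psi(z)e^\top=I-JM$. For $u=z+e-K\psi(z)$, it follows that
$$\mathbb Euu^\top=4\Omega+3M-3K,\qquad \mathbb E\psi(z)u^\top=I-JM.$$
Equation (2) gives $(G-M)\Lambda^*=MJ$ and $K\Lambda^*=cKM^{-1}-I$. Thus $K\Lambda^*(G-M)\Lambda^*K=cK-M$, and
$$|\Phi|^2/n\to q(4\Omega+3M-3K,M)+q(K,cK-M).$$
The limits in (10) satisfy
$$NS=MC(I-K\Gamma),\qquad \Xi=(I-JM)C+CK\Lambda^*=cCKM^{-1}-JMC.$$
The matrix $\dot\kappa=MCK$ gives $NS+\dot\kappa\Gamma=MC$, so it solves (11). Since $\mathbb E[NS]=0$, the limit in (12) is $\operatorname{tr}(\Xi MCK)=c\,q(K,K)-q(M,M)$. The total variance is
$$\operatorname{var}(\epsilon\mu)+4q(\Omega,M)+2q(M,M)+2c\,q(K,K)-4q(K,M)=V^*.$$
It does not depend on the subsequence, which proves (b).

### B.4 Data-Driven Tuning

The U-statistic defining $\hat G$ has mean $B_0^\top B_0$ and variance $O(n_0^{-1}+pn_0^{-2})=o(1)$. The empirical law of the reserved responses converges to $f_G$. Hence $\hat f_{\hat G}\Rightarrow f_G$ in probability. Dividing characteristic functions gives $\hat f\Rightarrow f$ in probability.

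By Lemma 4, the estimated tuning and $\hat V$ are consistent. Pass to subsequences along which they converge almost surely, condition on the reserved observations, and apply (b). Since $n_0=o(n)$, this proves (c). $\square$

## C Proof of Theorem 3

Theorem 2(c) holds along every sequence of parameters in $\mathcal U_n(\eta_n)$ with $\eta_n\to0$. The truncated loss is bounded and continuous, so a diagonal argument gives the upper bound. For the lower bound, we perturb the error density and the prior of B.1 together.

### C.1 The Fisher Information

Fix $g\in C_c^\infty(\mathbb R^2)$ with $\mathbb Eg(e)=0$, and a symmetric matrix $\dot P$. Put
$$f_t=f(1+tg),\qquad P_t=P+t\dot P.$$
For small $t$, the density $f_t$ is log-concave. Let $I_n(t)$ be the Fisher information of the data after $B$ is integrated out. Put $b=\nabla^2f_M/f_M$ and $\bar g(z)=\mathbb E[g(e)\mid z]$.

**Proposition 1.** *There is exactly one symmetric matrix $\Upsilon$ satisfying*
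$$\Upsilon=M(\Theta/c-\dot P)M,\qquad\text{where}\quad s=\bar g+\tfrac12\operatorname{tr}(\Upsilon b),\quad \Theta=\mathbb E[b(z)s(z)].\tag{19}$$
*For every sequence $t_n\to0$,*
$$\frac{I_n(t_n)}n\to\mathcal I=\mathbb Es(z)^2-\frac1{2c}\operatorname{tr}(\Theta M\Theta M)+\frac c2\operatorname{tr}\big[\{\dot P(G-M)\}^2\big].\tag{20}$$

*Proof.* We write the proof at $t=0$. At $t_n$, replace $(f,g,P)$ by $(f_{t_n},g/(1+t_ng),P_{t_n})$, here and in B.1. These functions converge in the Schwartz topology, all constants below are uniform, and centring of $f$ is not used. The argument is therefore unchanged.

The score of the complete data is
$$T=\sum_ig(e_i)-\frac p2\operatorname{tr}\{\dot P(B^\top B-G)\}.$$
The score of the observed data is $\mathcal S=\langle T\rangle$, and $I_n=\mathbb E[T\mathcal S]$. A dot on a posterior quantity denotes its $t$-derivative with the data fixed. Put
$$\dot B=\mathrm{Cov}(B,T),\qquad \dot M_n=\mathrm{Cov}(\tilde B^\top\tilde B,T),\qquad N_n=\bar B^\top\dot B,\qquad s_n=\mathcal S-\mathcal S'.$$

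*Step 1: moment bounds.* The variable $T$ is a sum of $O(n)$ independent centred terms with bounded moments. So $\mathrm{Var}(T)/n$ is bounded in every $L^k$. By (13), so are $\dot B$, $\dot M_n$ and $N_n$.

Apply the Poincaré inequality to $\sum_ia_i\varphi_i(e_i)$ and optimize over unit vectors $a$. This gives
$$\sum_i\mathrm{Cov}(\varphi_i(e_i),T)^2\lesssim\frac{\|\mathbf X\|^2}p\,\max_i\langle|\nabla\varphi_i(e_i)|^2\rangle\,\mathrm{Var}(T).\tag{21}$$
We have
$$\dot\Gamma_i=\mathrm{Cov}(\varphi_i(e_i),T)-\mathrm{Cov}(\nabla g(e_i),e_i),\qquad \varphi_i(e)=(\nabla\rho(e)-\langle\nabla\rho(e_i)\rangle)(e-\langle e_i\rangle)^\top.$$
For this choice, $\langle|\nabla\varphi_i|^2\rangle\lesssim\|\mathbf X\|^2/p$. By (21) and exchangeability, $\dot\Gamma_n$ is bounded in $L^2$.

The variable $s_n$ is the score of $W_n$ given $X_n$ and the other observations, so its conditional mean is zero. A log-concave density on $\mathbb R^2$ has a finite Poincaré constant [18]. The conditional law of $W_n=e_n+B^\top X_n$ thus has Poincaré constant $O(1+\|\mathbf X\|^2/p)$. Moreover,
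$$\nabla_{W_n}s_n=\langle\nabla g(e_n)\rangle-\mathrm{Cov}(\nabla\rho(e_n),T).$$
Using (21) with $\varphi_i=\nabla\rho$, and exchangeability, we see that $s_n$ is bounded in $L^2$ too.

*Step 2: removing one observation.* Let $Q$ be an entry of $\tilde B'^\top\tilde B'-M_n'$ or of $\bar B'^\top\tilde B'$, and put $T_0=T'-\mathcal S'$. Then
$$\mathrm{Cov}(Q,T)=\langle QT_0\rangle+\langle Qg(e_n)\rangle-\langle Q\rangle s_n.$$
The last two terms are $o_p(1)$, by (13) and the density bound in the proof of Lemma 2. Since $\langle Q^2T_0^2\rangle'=O_p(1)$, equation (17) with $\varphi=f$ gives $\langle QT_0\rangle=\langle QT_0\rangle'+o_p(1)$. Together with $|\bar B-\bar B'||\dot B|=o_p(1)$, this proves
$$\dot M_n-\dot M_n'\to0,\qquad N_n-N_n'\to0$$
in probability, and hence in $L^1$.

*Step 3: limits of the derivatives.* Put $u_n=\bar B'^\top X_n$ and $v_n=\dot B'^\top X_n$. Given the true $B$ and the first $n-1$ observations, $(z_n-e_n,u_n,v_n)$ is centred Gaussian. By (13), the covariance of its first component with the others is $o_p(1)$. Along a subsequence, therefore,
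$$(e_n,z_n,u_n,v_n,\dot M_n')\Rightarrow(e,z,u,v,\dot M),$$
where $(e,z)$ is independent of $(u,v,\dot M)$, and $u$ and $v$ have mean zero given $\dot M$. Put
$$\Upsilon=\mathbb E\dot M=\lim\mathbb E\dot M_n,\qquad N=\mathbb Euv^\top=\lim\mathbb EN_n,$$
and define $s$ and $\Theta$ from this $\Upsilon$ as in (19).

Apply Lemma 1 to the primed posterior with $U=T_0$. This function has mean zero and $L^2$ norm $O_p(\sqrt n)$, so the error is $O_p(n^{-1/4})$. Together with (17), this shows that for any affine family $\varphi_t$ of Schwartz functions,
$$\frac d{dt}\langle\varphi_t(W_n-B^\top X_n)\rangle'_t\Big|_{t=0}=\frac d{dt}(\varphi_t)_{M_n'+t\dot M_n'}(z_n-tv_n)\Big|_{t=0}+o_p(1).$$
We may thus differentiate the approximations to the predictive density and to $\Gamma_n$ in the proof of Lemma 2. We obtain, jointly with the variables above,
$$s_n\Rightarrow s_\infty(z)=\bar g(z)+v^\top\psi(z)+\tfrac12\operatorname{tr}\{\dot Mb(z)\},\qquad \dot\Gamma_n\Rightarrow-\nabla^2s_\infty(z)M+\nabla\psi(z)\dot M.$$

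Step 1 allows us to pass to expectations. Averaging $s_\infty$ over $(v,\dot M)$ gives $s$. Integration by parts gives
$$\mathbb E\nabla^2s(z)=\Theta,\qquad \mathbb E[\nabla\rho(e)\mid z]=\psi(z),\qquad \mathbb E[\nabla\rho(e)(z-e)^\top\mid z]=b(z)M.$$
There are no boundary terms: derivatives of $\bar g$ and $\psi$ are conditional cumulants under a uniformly strongly log-concave law, and hence bounded. Also, $g(e_n)$ and $\nabla\rho(e_n)$ are centred and independent of $(B,X_n,\mathcal S')$. We may therefore replace $\mathcal S$ by $s_n$ in the last two expectations below, and conclude that
$$\begin{aligned}
\mathbb E\dot\Gamma_n&\to J\Upsilon-\Theta M,\\
\mathbb E[g(e_n)\mathcal S]&\to\mathbb E[\bar gs]=\mathbb Es^2-\tfrac12\operatorname{tr}(\Upsilon\Theta),\\
\mathbb E[\nabla\rho(e_n)X_n^\top B\,\mathcal S]&\to\mathbb E[\nabla\rho(e)(u+z-e)^\top s_\infty]=JN^\top+\Theta M.
\end{aligned}\tag{22}$$

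*Step 4: solving for the limits.* Differentiate (15), take expectations and use (22). This gives
$$c\dot PM+(cP+J)\Upsilon=\Theta M,$$
which is (19) because $cP+J=cM^{-1}$. Equivalently,
$$cM^{-1}\Upsilon M^{-1}-\tfrac12\mathbb E[b\operatorname{tr}(\Upsilon b)]=\mathbb E[b\bar g]-c\dot P.$$
The left side is a linear map on symmetric matrices that does not depend on $(g,\dot P)$. We have shown that a solution exists for $g=0$ and every $\dot P$. So this map is onto, and hence one-to-one.

Next,
$$\mathbb E[B^\top B\,\mathcal S]=\mathbb E[B^\top B\,T]-\mathbb E\,\mathrm{Cov}(B^\top B,T)\to R:=-G\dot PG-\Upsilon-N-N^\top.$$
Multiplying (16) by $\mathcal S$ and using (22) gives $cPR=JN^\top+\Theta M$. By (19), this reads
$$PN+M^{-1}N^\top=-\dot P(G+M)-(P+M^{-1})\Upsilon.$$
The matrix $N=-G\dot PM-\Upsilon$ solves this equation. It is the only solution: the homogeneous equation implies $N=MPNPM$, and $MP$ has spectral radius below one since $M\prec G$. Thus
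$$R=-G\dot PG+G\dot PM+M\dot PG+\Upsilon.$$
Finally,
$$I_n/n=\mathbb E[T\mathcal S]/n\to\mathbb Es^2-\tfrac12\operatorname{tr}(\Upsilon\Theta)-\tfrac c2\operatorname{tr}(\dot PR).$$
Substituting (19) gives (20). The limit does not depend on the subsequence. $\square$

### C.2 The Least Favourable Direction

Put $h(z)=z^\top Cz-\mathbb Ez^\top Cz$, so that $\mathbb E[bh]=2C$. The derivative of the ECC along $f_t$ at zero is
$$\dot\theta=\mathbb E[g(e)\epsilon\mu]=\mathbb E[\bar gh].$$

The functions $\bar g$ are dense among centred square-integrable functions of $z$. Indeed, if such a function $\varphi$ is orthogonal to all of them, then $\mathbb E[\varphi(z)\mid e]=0$ almost everywhere. Completeness of the Gaussian location family gives $\varphi=0$.

Define
$$\dot P^*=\frac2c(G-M)^{-1}MCM(G-M)^{-1},\qquad \Upsilon^*=M(2C/c-\dot P^*)M.$$
Choose $g_j$ with $\bar g_j+\frac12\operatorname{tr}(\Upsilon^*b)\to h$ in $L^2$. The corresponding matrices $\Theta_j$ tend to $2C$. Set $\dot P_j=\Theta_j/c-M^{-1}\Upsilon^*M^{-1}$. Then $\Upsilon^*$ solves (19) for $(g_j,\dot P_j)$, and $\dot P_j\to\dot P^*$.

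Equation (2) implies $M(G-M)^{-1}M=cK-M$. We have $\dot\theta_j\to\mathbb Eh^2-\operatorname{tr}(C\Upsilon^*)$, while $\mathcal I_j$ is given by (20). Both sequences therefore converge to
$$\mathbb Eh^2-\frac2cq(M,M)+\frac2cq(cK-M,cK-M)=V^*.$$
Note that $V^*\ge\operatorname{var}(\epsilon\mu)>0$, by A.3 and B.3. Hence
$$\dot\theta_j^2/\mathcal I_j\to V^*.\tag{23}$$

### C.3 The Lower Bound

Fix $j$ and $a>0$. Give $t$ the squared cosine density on $[-a/\sqrt n,a/\sqrt n]$, whose Fisher information is $\pi^2n/a^2$. Write $\theta(t)$ for the ECC under $f_t$. The van Trees inequality [19] states that every estimator satisfies
$$\mathbb E(\tilde\theta-\theta(t))^2\ge\frac{\{\mathbb E\theta'(t)\}^2}{\mathbb EI_n(t)+\pi^2n/a^2}.$$
By Proposition 1, $n$ times the right side converges to $\dot\theta_j^2/(\mathcal I_j+\pi^2/a^2)$.

Projecting $\tilde\theta$ onto the range of $\theta(t)$ does not increase its loss. This range has length $O(a/\sqrt n)$, so after projection the truncation at $\zeta$ is inactive for large $\zeta$. For every $\eta>0$, the pair $(B,f_t)$ lies in $\mathcal U_n(\eta)$ with prior probability tending to one. The left side of Theorem 3 is thus at least $\dot\theta_j^2/(\mathcal I_j+\pi^2/a^2)$. Let $a\to\infty$ and use (23). $\square$

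## D Proof of Theorem 4

### D.1 Proof of Part (a)

For $K\succ0$, put $m(K)=\{G^{-1}+(cK)^{-1}\}^{-1}$. This parallel sum is increasing and concave in $K$, and $m(K)\prec cK$. With $m=m(K)$, define
$$\Delta(K)=4q(\Omega,m)+2q(m,m)+2c\,q(K,K)-4q(K,m).$$
Then $V^*=\operatorname{var}(\epsilon\mu)+\Delta(J^{-1})$ and $V^{\rm lin}=\operatorname{var}(\epsilon\mu)+\Delta(K_\Omega)$.

The Cramér–Rao inequality gives $J^{-1}\preceq\Omega+m(J^{-1})$, with equality exactly when $z$, and hence $e$, is Gaussian. Starting from $J^{-1}$, the iteration $K\mapsto\Omega+m(K)$ increases to its unique fixed point $K_\Omega$. So $J^{-1}\preceq K_\Omega$, with equality exactly in the Gaussian case.

On the segment from $J^{-1}$ to $K_\Omega$, concavity gives $\Omega+m-K\succeq0$. The derivative of $\Delta$ along this segment is
$$4q(\Omega+m-K,\dot m)+4q(cK-m,\dot K),\qquad \dot m,\dot K\succeq0.$$
Both terms are nonnegative. The second is positive when $\dot K\ne0$, because $C$ is invertible. This proves (a).

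### D.2 Proof of Part (b)

Put $a_n=\mathbb E\operatorname{tr}Q$ and $b_n=p^{-1}\mathbb E\operatorname{tr}(\mathbf X^\top Q\mathbf X)$. Expand $\tilde\theta$ in the errors. The contributions of third moments to its variance are odd in $\mathbf X$, and they vanish because $Q(-\mathbf X)=Q(\mathbf X)$. Hence
$$\operatorname{var}_f(\tilde\theta)=\operatorname{var}_{\mathcal N(0,\Omega)}(\tilde\theta)+\{\operatorname{var}(\epsilon\mu)-\gamma\}\sum_i\mathbb EQ_{ii}^2.$$
Since $\sum_i\mathbb EQ_{ii}^2\ge a_n^2/n$, it suffices to treat Gaussian errors, for which $V^{\rm lin}=V^*$.

By orthogonal invariance, $n\operatorname{var}(\tilde\theta)$ is a polynomial of degree at most two in $B_0^\top B_0$. Its coefficients are bounded by assumption. Also $\mathbb E\tilde\theta=a_n\theta_0+b_n\alpha_0^\top\beta_0$. Replacing $B_0$ by a draw from the prior of B.1 therefore changes $n\operatorname{var}(\tilde\theta)$ by $o(1)$. Under that prior, for any path in C.1,
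$$\mathrm{cov}(\tilde\theta,\mathcal S)=a_n\dot\theta-b_n(G\dot PG)_{12}\to\dot\theta.$$
Cauchy–Schwarz and (23) give the first claim.

For a $k$-split estimator, put
$$\xi=\sum_{i\ne j}w_{ij}X_i^\top X_j\,\epsilon_i\mu_j,\qquad w_{ij}=1-\frac{n(n-1)}{|\mathcal D|(|\mathcal D|-1)}\mathbf 1\{i,j\in\mathcal D\}.$$
The weights sum to zero and $\mathcal S$ is symmetric in the observations, so $\mathrm{cov}(\xi,\mathcal S)=0$. Direct calculation gives
$$\operatorname{var}(\xi)=\gamma p\sum_{i\ne j}w_{ij}^2\sim\gamma pn^2(k^2-1).$$
Since $Q_{ij}=0$ whenever $w_{ij}\ne1$,
$$\mathrm{cov}(\tilde\theta,\xi)=\gamma\sum_{i\ne j}\mathbb E[Q_{ij}X_i^\top X_j]=\gamma\Big\{pb_n-\sum_i\mathbb E[Q_{ii}|X_i|^2]\Big\}.$$
At $B_0=0$ the variance of $\tilde\theta$ is at least $\det(\Omega)\,\mathbb E|Q|^2$, so $\mathbb E|Q|^2=O(1/n)$. By Cauchy–Schwarz, the last sum is $pa_n+O(\sqrt p)$. Thus $\mathrm{cov}(\tilde\theta,\xi)\sim-\gamma p$. Bessel's inequality for the orthogonal pair $(\mathcal S,\xi)$ gives
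$$\liminf n\operatorname{var}(\tilde\theta)\ge\frac{\dot\theta^2}{\mathcal I}+\frac{c\gamma}{k^2-1}.$$
Applying (23) completes the proof. $\square$

## E Some Auxiliary Lemmas

**Lemma 3.** *Let $\Lambda\succ0$. Let $\mathcal J$ be a nonincreasing map from positive definite to positive semidefinite matrices, with $t\mathcal J(tM)\succeq\mathcal J(M)$ for all $M\succ0$ and $t\ge1$. Then $cM^{-1}=\Lambda+\mathcal J(M)$ has at most one positive definite solution.*

*Proof.* Suppose that $M_1\ne M_2$ are solutions. After relabelling, the least $t$ with $M_1\preceq tM_2$ exceeds one. Then
$$cM_1^{-1}\succeq\Lambda+\mathcal J(tM_2)\succeq\Lambda+\mathcal J(M_2)/t\succ c(tM_2)^{-1},$$
which contradicts the minimality of $t$. $\square$

**Lemma 4.** *For regular $f$ and $G\succ0$, equation (2) has a unique positive definite solution, and (3) defines a tuning. This tuning and $V^*$ are continuous in $(f,G,c)$, with the weak topology on regular densities.*

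*Proof.* Take any $M\succ0$, and let $\Sigma(z)=\mathrm{cov}(e\mid z)$ for the corresponding $z$. The Cramér–Rao and Brascamp–Lieb inequalities for the conditional law give $(LI+M^{-1})^{-1}\preceq\Sigma\prec M$. Differentiating the convolution gives
$$\nabla\psi_M=M^{-1}-M^{-1}\Sigma M^{-1},\qquad\text{so that}\qquad 0\prec\nabla\psi_M\preceq(M+I/L)^{-1}.$$
The map $x\mapsto x-M\psi_M(x)$ is a bi-Lipschitz diffeomorphism, because $M^{-1}$ times this map is the gradient of a strongly convex function with bounded Hessian. The vector field prescribed in (3) has Jacobian $\Sigma^{-1}-M^{-1}$. This is symmetric, positive definite and at most $LI$, so (3) defines a tuning.

Since $J(M)=\mathbb E\nabla\psi_M\preceq LI$, Brouwer's theorem gives a solution of (2) with $(G^{-1}+LI/c)^{-1}\preceq M\preceq G$. Fisher information decreases under convolution, so $J(\cdot)$ is nonincreasing. The heat equation and integration by parts give
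$$\frac d{dt}J(tM)=-\mathbb E[\nabla\psi_{tM}\,M\,\nabla\psi_{tM}]\succeq-J(tM)/t,$$
where we used $0\preceq\nabla\psi_{tM}\preceq(tM)^{-1}$. Thus $tJ(tM)$ is nondecreasing, and Lemma 3 gives uniqueness.

If $f^{(k)}\Rightarrow f$ and $M_k\to M\succ0$, the smoothed densities converge in $L^1$, and locally uniformly with all derivatives. Since $\nabla\psi$ is uniformly bounded, their Fisher informations converge. Compactness and uniqueness then give continuity of the solution of (2).

The diffeomorphisms above are uniformly bi-Lipschitz along such a sequence, so their inverses converge locally uniformly. Hence so do $\nabla\ell^*$ and $\nabla^2\ell^*$. Finally, a tight family of log-concave laws has uniformly exponential tails by Borell's lemma. So the moments in (5) converge. $\square$

The next lemma uses the Gaussian change-of-variables formula, as in [20].

**Lemma 5.** *Let $x$ be standard Gaussian in a dimension depending on $n$. Let $\Phi_n$ be vector fields with Lipschitz constants tending to zero, and with $|\Phi_n|$ and $|\nabla\Phi_n|$ uniformly bounded. Then $\delta(\Phi_n)=x^\top\Phi_n-\operatorname{div}\Phi_n$ is $O_p(1)$. If $v_n=|\Phi_n|^2+\operatorname{tr}\{(\nabla\Phi_n)^2\}$ converges in probability to a constant $v$, then $\delta(\Phi_n)\Rightarrow\mathcal N(0,v)$.*

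*Proof.* For fixed real $t$ and large $n$, the map $x\mapsto x-t\Phi_n(x)$ is a bi-Lipschitz bijection. Changing variables gives
$$\mathbb E\big[\exp\{tx^\top\Phi_n-t^2|\Phi_n|^2/2\}\det(I-t\nabla\Phi_n)\big]=1.$$
Expand the log determinant to second order. The remainder is $O(\|\nabla\Phi_n\||\nabla\Phi_n|^2)=o(1)$, uniformly in $x$. Hence $\mathbb E\exp\{t\delta(\Phi_n)-t^2v_n/2\}\to1$.

Since $v_n$ is bounded, the moment generating functions of $\delta(\Phi_n)$ are eventually bounded at every $t$. This gives tightness. The bound at $2t$ gives uniform integrability, so $\mathbb Ee^{t\delta(\Phi_n)}\to e^{t^2v/2}$ when $v_n\to v$. $\square$

The last lemma allows weights that depend on the design. It relies on the concentration of normalized traces at speed $n^2$, as in [21].

**Lemma 6.** *Let $\mathsf D\succeq0$, $\mathsf N$ and $\mathsf T$ be block diagonal, and let $\Lambda\succeq I/C_1$ and $\Xi$ be $2\times2$ matrices, all of norm at most a constant $C_1$. For $t$ near zero put*
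$$\mathsf G(t)=\begin{pmatrix}I+t\mathsf N&\mathbf Z\\-\mathbf Z^\top\mathsf D&\Lambda-t\Xi\end{pmatrix}^{-1},\qquad \kappa(t)=\tau(\mathsf G^{22}(t)),\qquad \nu(t)=\tau(\mathsf D\mathsf G^{11}(t)),$$
$$R_1(t)=\tau\big(\mathsf T\{I+t\mathsf N+\kappa(t)\mathsf D\}\mathsf G^{11}(t)\big)-\tau(\mathsf T),\qquad R_2(t)=\{\Lambda-t\Xi+\nu(t)\}\kappa(t)-\frac pnI.$$
*For $l=1,2$, the supremum of $|R_l(0)|+|R_l'(0)|$ over all such matrices tends to zero in probability.*

*Proof.* First fix the matrices, and write $\partial_{ij}$ for the derivative in $Z_{ij}$. Differentiating the inverse gives
$$\partial_{ij}\mathsf G^{21}_{ji}=\mathsf G^{22}_{jj}D_i\mathsf G^{11}_{ii}-(\mathsf G^{21}_{ji})^2,\qquad \partial_{ij}\mathsf G^{12}_{ij}=-\mathsf G^{11}_{ii}\mathsf G^{22}_{jj}+\mathsf G^{12}_{ij}D_i\mathsf G^{12}_{ij}.$$
The diagonal blocks of $\mathsf G^{-1}\mathsf G=I$ then yield
$$\begin{aligned}
R_1&=-\frac1n\sum_{ij}T_i(Z_{ij}-n^{-1}\partial_{ij})\mathsf G^{21}_{ji}+\frac1{n^2}\sum_{ij}T_i(\mathsf G^{21}_{ji})^2,\\
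R_2&=\frac1n\sum_{ij}D_i(Z_{ij}-n^{-1}\partial_{ij})\mathsf G^{12}_{ij}+\frac1{n^2}\sum_{ij}(D_i\mathsf G^{12}_{ij})^2.
\end{aligned}$$
Evaluate these identities and their $t$-derivatives at zero, where $\|\mathsf G\|\lesssim1+\|\mathbf Z\|^2$. The first sums have mean zero by Gaussian integration by parts. The second sums have mean $O(1/n)$.

On the convex set $\{\|\mathbf Z\|\le C_0\}$, the entries of $R_l(0)$ and $R_l'(0)$ are $O(1/n)$-Lipschitz in $\mathbf X$. Composing them with the projection onto this set changes their means by $o(1)$, uniformly. By Gaussian concentration, each composed function exceeds a fixed $\eta$ in absolute value with probability at most $2e^{-c_\eta n^2}$ for large $n$.

These functions are also $O(1)$-Lipschitz in $(\mathsf D,\mathsf N,\mathsf T,\Lambda,\Xi)$ in the operator norm. That parameter set has an $\eta$-net of size $e^{O(n)}$. A union bound completes the proof. $\square$
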